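# Approximating the Pareto Frontier on Trees: A Short Proof by Cutting One Edge at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing dam sites in a river basin is a multiobjective problem on a tree whose nodes and edges carry nonnegative rewards and whose edges carry passage probabilities. Wu et al. (2018) gave a fully polynomial-time approximation scheme (FPTAS) for its Pareto frontier. For $n$ nodes, a fixed number $m$ of objectives and rewards bounded above and below by constants, their scheme returns $O((n/\epsilon)^m)$ policies using $O((n/\epsilon)^{2m})$ arithmetic operations. We obtain these guarantees from one induction and one count. Our dynamic program cuts one edge at a time and trims its tables on a geometric grid in all objectives but one. The same argument covers nodes of any degree and all four objectives of the dam problem. For fixed $m$ and rational data, it gives an FPTAS even when the rewards are not bounded.

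## 1 Introduction

A hydropower dam produces energy, but it also blocks fish, traps sediment and may be exposed to earthquakes. A planner therefore needs to see the whole range of available compromises, which is the Pareto frontier. Since the frontier can be exponentially large, one asks for a small set of plans that nearly matches every plan in every objective.

Motivated by the Amazon basin, Wu et al. (2018) showed how to compute such a set on tree-structured networks. Their proof builds on the rounded dynamic programming of Wu, Sheldon, and Zilberstein (2014) and has several stages. The tree is made binary, and an exact dynamic program (DP) is derived from the substructure of Pareto-optimal policies. This DP is run on rounded objectives, which are then compared with the true ones. The running time comes from a recurrence over subtree sizes. Energy and seismic risk need a further two-step rounding with its own analysis. Later work has accelerated the method, extended the model and compressed the output (Gomes-Selman et al. 2018; Grimson et al. 2024; Qu et al. 2024). We are not aware of a shorter proof of the guarantee.

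The tools we use are classical. Trimming DP tables goes back to Ibarra and Kim (1975) and was systematized by Woeginger (2000). Geometric grids were used for Pareto frontiers by Papadimitriou and Yannakakis (2000) and by Erlebach, Kellerer, and Pferschy (2002), and for DPs on trees by Henzinger et al. (2023), among others. The closest precedent for our trimming rule is the shortest-path scheme of Tsaggouris and Zaroliagis (2009), which places all objectives but one on a grid and optimizes the remaining one in each cell; see also Herzel et al. (2021). Absorbing the children of a node one at a time is folklore. We claim none of these devices. Our point is that together they replace all the stages above without any loss in the bounds.

**Our contributions**, for a fixed number $m$ of objectives, are the following. 1) We give a short, self-contained proof that an FPTAS exists with the size and time bounds of Wu et al. (2018), under their bounded-reward assumption. We do so by simplifying the algorithm, and do not reanalyze their rounding routine. 2) Under that assumption the proof gives slightly better bounds, including output size $O((\epsilon^{-1}n\log n)^{m-1})$. 3) For arbitrary nonnegative rational rewards the algorithm is still an FPTAS. 4) In both cases, one objective of the user's choice suffers no loss.

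Section 2 defines the problem, and Section 3 gives the algorithm and the complete proof.

## 2 Problem Statement

**Pareto Frontier:** Let $T=(V,E)$ be a rooted tree with $n\ge2$ nodes. A *policy* is a set $\pi\subseteq E$. There are $m$ objectives $z^1,\dots,z^m$, each of which is to be either maximized or minimized. One policy *dominates* another if it is at least as good in all objectives and better in some objective. The *Pareto frontier* consists of the undominated policies. Throughout, $m$ is fixed, and constants in $O(\cdot)$ may depend on it.

**Definition of the Value Function:** Objective $i$ is specified by node rewards $r^i_v\ge0$, edge rewards $h^i_e\ge0$, and passage probabilities $p^i_e,q^i_e\in[0,1]$. Put

$$
f^i_e(\pi,x)=\begin{cases}h^i_e+p^i_e\,x&\text{if } e\in\pi,\\ q^i_e\,x&\text{if } e\notin\pi,\end{cases}
$$

and, with $\mathrm{ch}(u)$ denoting the children of $u$, define

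$$
z^i_u(\pi)=r^i_u+\sum_{v\in \mathrm{ch}(u)}f^i_{uv}\bigl(\pi,z^i_v(\pi)\bigr). \tag{1}
$$

The objective $z^i(\pi)$ is the value at the root. Unrolling (1) shows that it is the sum of all node rewards and of the rewards of the edges in $\pi$, each multiplied by the passage probabilities on the path above it.

By a *subtree* we mean any connected subgraph $U$ of $T$, rooted at its highest node. A subtree is itself an instance of the problem. We write $z^i_U(\pi)$ for its $i$th objective, which depends only on $\pi\cap E(U)$.

**Application to Dam Placement:** Nodes are river regions, edges are candidate sites, and $\pi$ is the set of dams built. Connectivity and sediment have $h=0$, with $r_v$ the river length or the sediment yield of region $v$. Energy and seismic risk have $r=0$ and $p=q=1$, with $h_e$ the output or the risk of dam $e$. Wu et al. (2018) write these last two as node rewards that depend on the policy, which gives the same functions.

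## 3 Dynamic Programming and Trimming

Let $0<\epsilon<1$.

**Definition 1.** A set $S$ of policies *$\epsilon$-approximates* the Pareto frontier if every frontier policy $\pi$ has a partner $\sigma\in S$ such that $z^i(\sigma)\ge(1-\epsilon)z^i(\pi)$ for each maximized objective and $z^i(\sigma)\le z^i(\pi)/(1-\epsilon)$ for each minimized objective.

Halving $\epsilon$ turns the second factor into one of at most $1+\epsilon$, if that form is preferred.

**Definition 2.** An *FPTAS* is an algorithm that outputs such a set in time polynomial in the input length and $1/\epsilon$.

Our goal is Theorem 3, which gives an FPTAS and, for bounded rewards, the bounds $O((n/\epsilon)^m)$ on size and $O((n/\epsilon)^{2m})$ on arithmetic operations.

### 3.1 The Algorithm

**Cutting an edge.** Let $e=uv$ be an edge at the root $u$ of a subtree $U$. Deleting $e$ leaves a subtree $A$ rooted at $u$ and a subtree $B$ rooted at $v$. Separating the term of $v$ in (1) gives

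$$
z^i_U(\pi)=z^i_A(\pi)+f^i_e\bigl(\pi,z^i_B(\pi)\bigr). \tag{2}
$$

**Cells.** Take $0<a\le b$ such that every nonzero value $z^i_U(\pi)$, over all $i$, $U$ and $\pi$, lies in $[a,b]$. Explicit choices are made in the proof of Theorem 3. Let $\rho=1-\epsilon/n$. The *buckets* are the set $\{0\}$ and the intervals

$$
[\,a\rho^{-j},\;a\rho^{-j-1})\qquad\text{for the integers } j\ge0 \text{ with } a\rho^{-j}\le b .
$$

Since $\ln(1/\rho)\ge\epsilon/n$, the number of buckets is at most

$$
K=2+\frac n\epsilon\ln\frac ba .
$$

The *cell* of a policy $\pi$ of $U$ is the list of the buckets containing $z^1_U(\pi),\dots,z^{m-1}_U(\pi)$. The last objective is left out. There are at most $N=K^{m-1}$ cells.

> **Algorithm** $\mathrm{Trim}(U)$
>
> 1. If $U$ has no edges, return $\{\emptyset\}$.
> 2. Cut an edge $e$ at the root of $U$, obtaining $A$ and $B$. Compute $\mathrm{Trim}(A)$ and $\mathrm{Trim}(B)$.
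> 3. Form the *candidates* $\alpha\cup\beta$ and $\alpha\cup\beta\cup\{e\}$ for all $\alpha\in\mathrm{Trim}(A)$ and $\beta\in\mathrm{Trim}(B)$.
> 4. In each cell that contains a candidate, keep one candidate with the best value of $z^m_U$. Return the kept candidates.

The output is $\mathrm{Trim}(T)$. The algorithm works with true objective values throughout and never rounds them.

### 3.2 Approximation Guarantee and Running Time

For $x,y\ge 0$, write $x\approx_k y$ when $\rho^k y\le x\le\rho^{-k}y$. Two numbers in the same bucket satisfy $x\approx_1y$.

**Theorem 1.** *Let $U$ be a subtree with $k$ edges and let $\pi\subseteq E(U)$. Some $\sigma\in\mathrm{Trim}(U)$ satisfies $z^i_U(\sigma)\approx_k z^i_U(\pi)$ for all $i<m$ and is at least as good as $\pi$ in $z^m_U$.*

*Proof.* We use induction on $k$. For $k=0$, take $\sigma=\pi=\emptyset$.

For $k\ge1$, let $e,A,B$ be as in step 2. Both $A$ and $B$ have at most $k-1$ edges. Let $\alpha\in\mathrm{Trim}(A)$ and $\beta\in\mathrm{Trim}(B)$ be the policies that the induction hypothesis provides for $\pi\cap E(A)$ and $\pi\cap E(B)$. Then

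$$
\tau=\alpha\cup\beta\cup(\pi\cap\{e\})
$$

is a candidate. Since $\tau$ and $\pi$ agree on $e$, equation (2) computes $z^i_U$ from $(z^i_A,z^i_B)$ by the same affine function for both policies. All its coefficients, including the constant term, are nonnegative, so it preserves inequalities and the relation $\approx_{k-1}$. Hence $z^i_U(\tau)\approx_{k-1}z^i_U(\pi)$ for $i<m$, and $\tau$ is at least as good as $\pi$ in $z^m_U$.

Let $\sigma$ be the candidate kept in the cell of $\tau$. Then $z^i_U(\sigma)\approx_1z^i_U(\tau)$ for $i<m$, and $\sigma$ is at least as good as $\tau$ in $z^m_U$. Chaining the two comparisons proves the claim. $\square$

**Theorem 2.** *$\mathrm{Trim}(T)$ has at most $N$ policies and is computed with $O(nN^2\log K)$ arithmetic operations and comparisons.*

*Proof.* Each call returns at most one policy per cell. Each edge is cut exactly once, and each cut produces at most $2N^2$ candidates.

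Keep each table in an array indexed by cells. Store a policy as its vector of values, pointers to $\alpha$ and $\beta$, and one bit for $e$. A candidate then costs $O(1)$ operations to evaluate by (2), and $O(\log K)$ to place in its cell by binary search among the bucket endpoints. These endpoints are computed once in $O(K)$ operations; here $K\le N$ if $m\ge2$, and no buckets are needed if $m=1$. Finally, following pointers writes out each returned policy in $O(n)$ steps. $\square$

It remains to bound $b/a$. The explicit bounds of Wu et al. (2018) rest on the following hypothesis.

**Assumption 1.** There are constants $0<c\le C$ such that all rewards are at most $C$, and each objective satisfies one of two conditions:

- (a) every node reward is at least $c$;
- (b) all passage probabilities equal $1$, and every nonzero reward is at least $c$.

Condition (a) is their Assumption 1 and applies to connectivity and sediment. Condition (b) is the setting of their analysis of energy and seismic risk, which treats the ratio of the largest to the smallest nonzero dam value as a constant.

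**Theorem 3.** *Fix $m$. For every instance of Section 2, $\mathrm{Trim}(T)$ $\epsilon$-approximates the Pareto frontier, with no loss in objective $m$. Moreover:*

*(i) Under Assumption 1, with $a=c$ and $b=2nC$, the output has size*

$$
O\!\left(\Bigl(\frac{n\log n}{\epsilon}\Bigr)^{m-1}\right)\subseteq O\!\left(\Bigl(\frac n\epsilon\Bigr)^{m}\right),
$$

*and the number of operations is*

$$
O\!\left(n\Bigl(\frac{n\log n}{\epsilon}\Bigr)^{2m-2}\log\frac n\epsilon\right)\subseteq O\!\left(\Bigl(\frac n\epsilon\Bigr)^{2m}\right).
$$

*The constants depend only on $m$ and $C/c$.*

*(ii) For rational data, with or without Assumption 1, $a$ and $b$ can be chosen so that the algorithm is an FPTAS in the bit model.*

*Proof.* Bernoulli's inequality gives $\rho^{n-1}\ge(1-\epsilon/n)^n\ge1-\epsilon$. The approximation guarantee is therefore Theorem 1 with $U=T$.

(i) A value $z^i_U(\pi)$ is a sum of fewer than $2n$ rewards with weights in $[0,1]$, so it is at most $2nC$. If it is nonzero, it is at least $c$: under (a) the root reward of $U$ has weight $1$, and under (b) every weight is $1$. So $a=c$ and $b=2nC$ are valid, and $K=O(\epsilon^{-1}n\log n)$. Substituting in Theorem 2 gives the left-hand bounds. The inclusions hold because any fixed power of $\log(n/\epsilon)$ is $O(n/\epsilon)$.

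(ii) Let $L$ be the input length. Write the rewards and probabilities as fractions $x_j/y_j$ with integers $x_j\ge0$ and $y_j\ge1$, and put

$$
D=\prod_j y_j,\qquad M=\prod_j(x_j+y_j).
$$

Each $z^i_U(\pi)$ is a sum of products of input parameters, with no parameter repeated in a product and a different reward in each product. Thus $D\,z^i_U(\pi)$ is a sum of distinct terms in the expansion of $M$, and so is an integer between $0$ and $M$. Take $a=1/D$ and $b=M/D$. Since $\ln M=O(L)$, we have $K=O(nL/\epsilon)$, and Theorem 2 gives polynomially many operations.

The numbers involved are also of polynomial length. Objective values have $O(L)$ bits. After replacing $\epsilon$ by $1/\lceil1/\epsilon\rceil$, bucket endpoints have $O(L+K\log(n/\epsilon))$ bits. $\square$

**Why one objective is left off the grid.** With all $m$ objectives on the grid, the same count would give roughly $n(\epsilon^{-1}n\log n)^{2m}$ operations, which exceeds the target. Leaving one out saves a factor $K^2$. This pays for the $n-1$ cuts and for all the logarithms, so no recurrence over subtree sizes is needed.

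**Dominated policies.** The output may contain policies that dominate one another. The dominated ones can be deleted with $O(N^2)$ comparisons, and the guarantee of Definition 1 is unaffected.

## 4 Conclusions

For a fixed number of objectives, the approximation theorem of Wu et al. (2018) follows from one observation: joining two subtrees along an edge is an affine operation with nonnegative coefficients, so it cannot increase relative error. The proof needs no conversion to binary trees, no rounded objective, no lemma on Pareto-optimal substructure, and no separate treatment of energy or seismic risk. Bounded rewards are used only to count buckets. Our results are worst-case guarantees, and we have not compared the two algorithms on river data.
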